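\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tcolorbox}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}

\title{Network manipulation from observed states:\\ a lower bound and a nearly optimal algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how accurately the equilibrium of the network manipulation model of M\"uller and Shikhman can be found if the organizations do not know the transition matrix. They may try $m$ starting distributions on a network with $n$ nodes and observe, without noise, the states after $t$ periods. The singular values of the matrix lie in a fixed interval $[a,b]$ with $0<a<1<b$. The numbers of agents and organizations are fixed, their coupling is weak, and the payoffs are strongly concave with slopes below a fixed, sufficiently large bound. For $\exp(Ct^2)\le m\le n/(Ct^2)$, we prove that every adaptive randomized method has a worst-case mean squared error of at least $c\,t^{-2}b^ta^{-2t}m^{-1/2}$. This remains true if alternating minimization on the known network contracts arbitrarily fast. We also present an algorithm whose mean squared error in this range is at most $C\,b^ta^{-2t}(\ln(2n/m)/m)^{1/2}$. Up to this logarithm and a power of $t$, the bounds agree in $m$ and in both extreme singular values.
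\end{abstract}

\section{Introduction}

The spread of information in a network is often described by a Markov chain with a transition matrix $M$. Over a short horizon $t$, the state $M^tx$ still depends on the starting distribution $x$, so whoever selects $x$ has some control over the outcome. M\"uller and Shikhman \cite{MS} model a market for this control. There, $N$ agents with aspired network states choose among $K$ organizations, and the organizations adjust their starting distributions $X=(x_1,\ldots,x_K)$ in response. Following \cite{Nesterov}, this process is analyzed as alternating minimization of a potential. If the agents respond exactly, the organizations solve their subproblems with accuracy $\delta_2$, and $\lambda<1$, the analysis in \cite{MS} gives\footnote{The factor $1/(1-\lambda)$ comes from summing the one-step errors. It is missing in Theorems 3.1 and 4.1 of the cited version. Our proofs do not use \eqref{eq:MS}.}
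\begin{equation}\label{eq:MS}
\|\tilde X_\ell-X^*\|_\F\le\lambda^\ell\|X_0-X^*\|_\F+\frac1{1-\lambda}\sqrt{\frac{2\delta_2}{\tau\,\sigma_{\min}(M)^{2t}}},
\qquad \lambda=\frac{N\kappa(M)^{2t}}{\tau\beta}.
\end{equation}
Here $X^*$ is the equilibrium, $\kappa(M)$ is the condition number, and $\tau,\beta$ are the convexity parameters of organizations and agents. The bound does not involve the number $n$ of nodes.

The accuracy $\delta_2$ is a free parameter in \eqref{eq:MS}, although the subproblems depend on $M$. At the same time, learning the whole network is explicitly not the aim in \cite{MS}, whereas its states are regarded as observable. An influencer, for example, can launch a campaign $x$ and see the resulting state $M^tx$. We call this an experiment. With $n$ experiments the matrix $M^t$ is known. We ask how far the error in \eqref{eq:MS} can be reduced with $m<n$ experiments, by any method whatsoever.

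Let the singular values of $M$ lie in $[a,b]$, where $0<a<1<b$. Assume that $N/(\tau\beta)\le1/2$ and that the slopes of the weighted payoffs are bounded by a constant $H\ge\tau+N+2$. Our answers are as follows, with constants $c,C>0$ that depend only on $a,b,N,K,\tau,H$.
\begin{itemize}
\item[] {\bf Lower bound.} Let $\exp(Ct^2)\le m\le n/(Ct^2)$. For every adaptive randomized method there is an instance on which its output $\hat X$ satisfies
\[
\|\hat X-X^*\|_\F^2\ge\frac{c}{t^2}\cdot\frac{b^t}{a^{2t}\sqrt m}
\]
with probability at least $3/4$, see Theorem \ref{thm:lower}. In the same range, an accuracy $\delta_2<c\,b^t/(t^2\sqrt m)$ cannot be guaranteed even for a single step of the organizations. Both statements hold for arbitrarily small $\lambda$.
\item[] {\bf Upper bound.} For $2K+2\le m\le n$ there is a method with
\[
\E\|\hat X-X^*\|_\F^2\le C\sqrt{\ln\frac{2n}{m}}\cdot\frac{b^t}{a^{2t}\sqrt m},
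\]
see Theorem \ref{thm:upper}.
\end{itemize}
Thus, the last term in \eqref{eq:MS}, evaluated at $\delta_2=b^t/\sqrt m$ and $\sigma_{\min}(M)=a$, describes the best possible error up to a logarithm and a power of $t$. Linear convergence in the iterations turns into the rate $m^{-1/4}$ in the experiments. For fixed $t$ and $m$ equal to a small fixed fraction of $n$, the two bounds match up to a constant.

Unknown networks have been studied for influence maximization \cite{Wilder} and for discrete opinion dynamics \cite{Chistikov}, with other dynamics and objectives. Closer to our question is linear algebra without the transposed matrix. Lorenz, Schneppe and Tondji \cite{LST} solve least squares problems by forward products. Their convergence is linear, but the guaranteed contraction factor per product is no better than $1-1/n$. Derezi\'nski, Epperly and Meyer \cite{DEM} prove that solving a linear system to constant accuracy takes $n/2$ forward products, even for orthogonal matrices. Their hard matrices are not stochastic, and our upper bound shows that such a barrier does not exist in the present model. On the other hand, our lower bound covers matrices arbitrarily close to the identity, for which linear systems are easy. Lower bounds for derivative-free optimization \cite{Duchi,Zhang} concern scalar function values, whereas an experiment reveals a whole state. To our knowledge, neither of the two bounds above was known.

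Let us describe the ideas behind the proofs. We hide a few valuable nodes among many nodes with random links. Hiding a sparse signal from exact measurements by a random tail is familiar from sparse recovery \cite{PW}, and we follow the coordinatewise testing argument of Arias-Castro, Cand\`es and Davenport \cite{ACD}. That argument uses Gaussian noise. Transition probabilities are bounded, and truncating the noise would cost a logarithm. We therefore prove a version for bounded noise by a change of variables in the spirit of Girsanov's theorem. The factor $b^t$ comes from an explicit subnetwork which amplifies Euclidean norms by almost $b$ in every period, while its smallest singular value stays close to one. The algorithm combines three known devices: simplicial decomposition \cite{Hohenbalken}, the random estimate of a transposed product from \cite{LST}, and exponential weights in which some weights are frozen \cite{Freund}. A node is examined individually once its weight reaches the order $1/m$. This replaces the usual factor $\ln n$ by $\ln(2n/m)$.

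{\bf Notation.} Vectors are columns $x=(x^{(1)},\ldots,x^{(n)})^T$, and $\Delta_n$ is the standard simplex. We write $e_j$ for a coordinate vector, $e_J=\sum_{j\in J}e_j$, and $e$ for the vector of ones. Inequalities between vectors or matrices are meant entrywise. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\F$ the Frobenius norm. The letters $c,C$ denote positive constants which depend only on $a,b,N,K,\tau,H$ and may change from line to line. They never depend on $t$, $m$, $n$ or $\beta$.

\section{Manipulation Model}

We recall the model from \cite{MS} and then specify what the organizations can observe.

\subsection{Interaction network}

The network is given by a column stochastic matrix $M\in\R^{n\times n}$ and a horizon $t\ge1$. A starting distribution $x\in\Delta_n$ leads to the state $M^tx\in\Delta_n$.

\begin{ass}\label{ass:M}
All singular values of $M$ lie in $[a,b]$, where $0<a<1<b$.
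\end{ass}

In particular, $a^t\|x\|_2\le\|M^tx\|_2\le b^t\|x\|_2$ for all $x\in\R^n$.

\subsection{Agents}

Agent $i=1,\ldots,N$ has an aspired state $v_i\in\Delta_n$. Given $X=(x_1,\ldots,x_K)\in\Delta_n^K$, the agent's choice probabilities $p_i$ solve
\[
\min_{p\in\Delta_K}\ \sum_{k=1}^Kp^{(k)}\|v_i-M^tx_k\|_2+E_i^*(p),
\]
where $E_i^*$ is the convex conjugate of the surplus function of a discrete choice model, see \cite{prox}. We put $P=(p_1,\ldots,p_N)$.

\begin{ass}\label{ass:agents}
Each $E_i^*$ is finite, closed and $\beta$-strongly convex on $\Delta_K$ w.r.t. $\|\cdot\|_1$.
\end{ass}

By Pinsker's inequality, this holds for logit agents, for whom $E_i^*(p)=\beta\sum_kp^{(k)}\ln p^{(k)}$.

\subsection{Organizations}

Organization $k$ has a payoff $\pi_k$ with weight $1/\eta_k$. We abbreviate $f_k=-\pi_k/\eta_k$. For given $P$, it minimizes $\varphi_k(M^tx_k)$ over $x_k\in\Delta_n$, where
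\[
\varphi_k(y)=f_k(y)+\sum_{i=1}^Np_i^{(k)}\|v_i-y\|_2.
\]

\begin{ass}\label{ass:org}
Each $f_k:\R^n\to\R$ is $\tau$-strongly convex w.r.t. $\|\cdot\|_2$, and its subgradients at points of $\Delta_n$ have Euclidean norm at most $H$. Moreover, $N/(\tau\beta)\le1/2$.
\end{ass}

The last inequality holds whenever $\lambda\le1/2$ in \eqref{eq:MS}. Agents and organizations minimize the same potential
\[
\Phi(X,P)=\sum_{i=1}^NE_i^*(p_i)+\sum_{k=1}^Kf_k(M^tx_k)+\sum_{i=1}^N\sum_{k=1}^Kp_i^{(k)}\|v_i-M^tx_k\|_2
\]
over their respective variables. We need the following property of its restricted minimizers.

\begin{lem}\label{lem:potential}
Let $Q_1,\ldots,Q_K\subset\Delta_n$ be nonempty, closed and convex, and let $(X,P)$ minimize $\Phi$ over $Q_1\times\cdots\times Q_K\times\Delta_K^N$. Then there are subgradients $g_k\in\partial\varphi_k(M^tx_k)$ with
\begin{equation}\label{eq:VI}
\la g_k,M^t(x-x_k)\ra\ge0\quad\text{for all }x\in Q_k.
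\end{equation}
They satisfy $\|g_k\|_2\le H+N$, and for all $(X',P')\in\Delta_n^K\times\Delta_K^N$ we have
\begin{equation}\label{eq:support}
\Phi(X',P')\ge\Phi(X,P)+\sum_{k=1}^K\la g_k,M^t(x_k'-x_k)\ra+\frac\tau4\|M^t(X'-X)\|_\F^2.
\end{equation}
\end{lem}

\begin{proof}
The point $M^tx_k$ minimizes the convex function $\varphi_k$ over $M^tQ_k$, and \eqref{eq:VI} is the optimality condition. The norm bound follows from Assumption \ref{ass:org}. Put $L=\|M^t(X'-X)\|_\F$. Passing from $X$ to $X'$ changes each distance $\|v_i-M^tx_k\|_2$ by at most $L$. Hence,
\begin{align*}
\Phi(X',P')-\Phi(X,P)\ge{}&\big[\Phi(X',P)-\Phi(X,P)\big]+\big[\Phi(X,P')-\Phi(X,P)\big]\\
&-L\sum_{i=1}^N\|p_i'-p_i\|_1.
\end{align*}
The first bracket is at least $\sum_k\la g_k,M^t(x_k'-x_k)\ra+\tau L^2/2$. The second is at least $\frac\beta2\sum_i\|p_i'-p_i\|_1^2$, since $P$ minimizes $\Phi(X,\cdot)$. Together with the last term, it contributes at least $-NL^2/(2\beta)\ge-\tau L^2/4$.
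\end{proof}

Let $(X^*,P^*)$ minimize $\Phi$ over $\Delta_n^K\times\Delta_K^N$, with value $\Phi^*$. Lemma \ref{lem:potential} with $Q_k=\Delta_n$ gives
\begin{equation}\label{eq:growth}
\Phi(X,P)-\Phi^*\ge\frac\tau4\|M^t(X-X^*)\|_\F^2\ge\frac\tau4a^{2t}\|X-X^*\|_\F^2
\end{equation}
for all feasible $(X,P)$. Thus $X^*$ is unique, and by Assumption \ref{ass:agents} so is $P^*$.

\subsection{Experiments}

\begin{dfn}
A method with $m$ experiments knows all data of the model except $M$. It successively selects at most $m$ vectors $x\in\Delta_n$ and observes $M^tx$ for each of them. Then it returns $\hat X\in\Delta_n^K$. Each selection, as well as the output, is an everywhere defined measurable function of the previous observations and of a random seed.
\end{dfn}

All organizations share their observations, and computations are free.

\section{Adaptive measurements under bounded noise}\label{sec:sensing}

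This section does not refer to networks. Let $\xi\in\R^s$ have independent components with density
\[
\psi(\omega)=\frac8{3\pi}\cos^4\omega\quad\text{for }|\omega|<\frac\pi2,\qquad\psi(\omega)=0\quad\text{otherwise},
\]
and let $\Psi$ be its joint density. Independently of $\xi$, let $J\subset\{1,\ldots,s\}$ contain each index independently with probability $p\in(0,1/2]$. For $\theta>0$ we consider
\begin{equation}\label{eq:z}
z=\xi+\theta e_J.
\end{equation}
A measurement scheme observes $m\le s$ outcomes $\omega^{(i)}=\la u_i,z\ra$ and returns a set $\hat J\subset\{1,\ldots,s\}$. Each direction $u_i$, as well as $\hat J$, is a measurable function of the previous outcomes and of a random seed. We want to show that $\hat J$ misses most of $J$, unless $\hat J$ is large or $m$ is of the order $s$.

We start with an inequality for the density.

\begin{lem}\label{lem:density}
For all $\xi\in(-\pi/2,\pi/2)^s$ and $v\in\R^s$ we have
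\[
\sqrt{\Psi(\xi+v)\Psi(\xi-v)}\ge\Psi(\xi)\left(1-2\sum_{l=1}^s\frac{(v^{(l)})^2}{\cos^2\xi^{(l)}}\right).
\]
\end{lem}

\begin{proof}
We may assume that the right-hand side is positive. Then $|v^{(l)}|<\cos\xi^{(l)}\le\pi/2-|\xi^{(l)}|$, so that $\xi^{(l)}\pm v^{(l)}\in(-\pi/2,\pi/2)$. The identity $\cos(\omega+\nu)\cos(\omega-\nu)=\cos^2\omega-\sin^2\nu$ yields
\[
\sqrt{\Psi(\xi+v)\Psi(\xi-v)}=\Psi(\xi)\prod_{l=1}^s\left(1-\frac{\sin^2v^{(l)}}{\cos^2\xi^{(l)}}\right)^2.
\]
Now use $|\sin\nu|\le|\nu|$ and $\prod_l(1-\nu_l)^2\ge1-2\sum_l\nu_l$ for $\nu_l\in[0,1]$.
\end{proof}

The next lemma deals with adaptivity.

\begin{lem}\label{lem:shear}
Consider a deterministic scheme whose directions $u_1,\ldots,u_m$ are always orthonormal. Let $\Pi(z)$ be the orthogonal projector onto their span when the scheme is applied to $z\in\R^s$. For any fixed $v\in\R^s$, the map
\[
z\mapsto z+(I-\Pi(z))v
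\]
leaves all $m$ outcomes unchanged and preserves Lebesgue measure.
\end{lem}

\begin{proof}
Complete $u_1,\ldots,u_m$ to an orthonormal basis $u_1,\ldots,u_s$ by applying the Gram--Schmidt procedure to the coordinate vectors. The whole basis is then a measurable function of the $m$ outcomes. The map $z\mapsto\omega=(\la u_i,z\ra)_{i=1}^s$ is a bijection of $\R^s$ with inverse
\[
\omega\mapsto\sum_{i=1}^s\omega^{(i)}u_i\big(\omega^{(1)},\ldots,\omega^{(i-1)}\big).
\]
Any map of this form preserves Lebesgue measure. Indeed, $u_1$ is constant, and for fixed $\omega^{(1)}$ the remaining sum is a map of the same form onto $u_1^\perp$. So the claim follows from Fubini's theorem by induction on $s$.

The vector $(I-\Pi(z))v$ is orthogonal to $u_1,\ldots,u_m$. By induction on $i\le m$, adding it to $z$ changes neither $u_i$ nor $\omega^{(i)}$. In the coordinates $\omega$, our map therefore fixes the first $m$ components and translates the others by a vector which depends only on the first $m$. Another application of Fubini's theorem completes the proof.
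\end{proof}

\begin{prop}\label{prop:sensing}
Every scheme with $m$ measurements of \eqref{eq:z} satisfies
\[
\E|\hat J\cap J|\le4p\left(\E|\hat J|+4\theta^2\sqrt{ms}\right).
\]
\end{prop}

\begin{proof}
By conditioning on the seed, we may assume that the scheme is deterministic. We may also orthonormalize its directions, replacing a redundant direction by a new one, since the original outcomes can be recovered. Define
\[
Z_j=\mathbf 1\{j\in\hat J\}+2\theta^2\sum_{l=1}^s\frac{\Pi(z)_{lj}^2}{\cos^2\xi^{(l)}}.
\]
Fix $j$ and condition on $J'=J\setminus\{j\}$. For $\vartheta\in\{0,\theta,-\theta\}$ let $\Prob_\vartheta$ and $\E_\vartheta$ refer to $z=\xi+\theta e_{J'}+\vartheta e_j$. Thus, $\vartheta=0$ corresponds to $j\notin J$ and $\vartheta=\theta$ to $j\in J$. Let $\Omega\subset\R^s$ be the set of all $z$ for which $j\notin\hat J$. Substituting according to Lemma \ref{lem:shear} with $v=\vartheta e_j$, we get
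\[
\Prob_\vartheta(\Omega)=\int_\Omega\Psi(z-\theta e_{J'}-\vartheta e_j)\,dz=\int_\Omega\Psi\big(z-\theta e_{J'}-\vartheta\,\Pi(z)e_j\big)\,dz.
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem:density} with $v=\theta\,\Pi(z)e_j$ now give
\[
\sqrt{\Prob_\theta(\Omega)}\ge\sqrt{\Prob_\theta(\Omega)\Prob_{-\theta}(\Omega)}
\ge\Prob_0(\Omega)-2\theta^2\,\E_0\sum_{l=1}^s\frac{\Pi(z)_{lj}^2}{\cos^2\xi^{(l)}}=1-\E_0Z_j.
\]
Since $1-\nu\le2(1-\sqrt\nu)$ for $\nu\ge0$, we obtain $\Prob_\theta(j\in\hat J)\le2\,\E_0Z_j$. Averaging over $J'$ and using $\Prob(j\notin J)\ge1/2$, we arrive at
\[
\Prob(j\in\hat J\cap J)\le2p\,\E[Z_j\mid j\notin J]\le4p\,\E Z_j.
\]
It remains to sum over $j$. An orthogonal projector of rank $m$ satisfies $\sum_j\Pi_{lj}^2=\Pi_{ll}$ and $\sum_l\Pi_{ll}^2\le m$. Moreover, $\E(\cos\xi^{(l)})^{-4}=8/3$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=1}^s\E Z_j=\E|\hat J|+2\theta^2\,\E\sum_{l=1}^s\frac{\Pi(z)_{ll}}{\cos^2\xi^{(l)}}\le\E|\hat J|+2\theta^2\sqrt{\frac{8ms}3},
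\]
and the assertion follows.
\end{proof}

\section{Lower Bound}

We now construct networks on which an experiment is a single measurement in the sense of Section \ref{sec:sensing}. Throughout this section we put
\[
\rho=\frac{\min\{a,1-a,b-1\}}{8t}\le\frac1{16t},\qquad\alpha=a+2\rho,\qquad D=\left\lceil\frac{2tb}\rho\right\rceil.
\]
Note that $D\le Ct^2$ and $\alpha^{2t}\le a^{2t}(1+\frac1{4t})^{2t}\le2a^{2t}$.

\subsection{Amplifier}

The first building block moves mass from large groups of nodes to smaller ones. This increases the Euclidean norm at almost no cost in total mass.

\begin{lem}\label{lem:amplifier}
There are a square matrix $A_0\ge0$ of size at most $4^D/2$ and a vector $w_0\ge0$ with $\|w_0\|_2=1$ such that:
\begin{itemize}
\item[(a)] the singular values of $A_0$ lie in $[1-\rho,b]$, and $\|A_0-I\|_2\le b-1$;
\item[(b)] $\la w_0,A_0^{t-1}w_0\ra\ge b^{t-1}/2$;
\item[(c)] the column sums of $A_0$ are at most $1+\rho$.
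\end{itemize}
\end{lem}

\begin{proof}
Let $\chi=1-\rho/b\ge1/2$. Define $Z\in\R^{D\times D}$ by $Z_{ij}=(1-\chi)\chi^{i-j-1}$ for $i>j$ and $Z_{ij}=0$ otherwise. Its row and column sums are at most one, so $\|Z\|_2\le1$. Further,
\[
Z+Z^T=\frac{1-\chi}\chi\left(\big(\chi^{|i-j|}\big)_{i,j=1}^D-I\right).
\]
The matrix $(\chi^{|i-j|})$ is positive semidefinite, being the covariance matrix of a stationary autoregressive sequence. Hence $\la x,Zx\ra\ge-(\rho/b)\|x\|_2^2$. The matrix $W=I+(b-1)Z$ therefore satisfies $\la x,Wx\ra\ge(1-\rho)\|x\|_2^2$, and its singular values lie in $[1-\rho,b]$.

The matrix $W/b$ describes a random walk on the integers which is killed on leaving $\{1,\ldots,D\}$. A step is zero with probability $1/b$ and otherwise geometric with mean $b/\rho$. Start the walk uniformly in $\{1,\ldots,D\}$. The probability of being killed within $t-1$ steps is at most the mean total displacement divided by $D$, hence at most $tb/(\rho D)\le1/2$. Consequently,
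\begin{equation}\label{eq:walk}
\la e,W^{t-1}e\ra\ge Db^{t-1}/2.
\end{equation}

Now take $D$ disjoint groups of nodes, the $i$-th of size $4^{D-i}$. Let the $i$-th column of $U$ be the indicator vector of the $i$-th group divided by $2^{D-i}$. Then $U^TU=I$. We set
\[
A_0=I+(b-1)UZU^T,\qquad w_0=Ue/\sqrt D.
\]
We have $A_0U=UW$, and $A_0$ is the identity on the orthogonal complement of the range of $U$. This gives (a), and together with \eqref{eq:walk} it gives (b). The column sum for a node of the $j$-th group is
\[
1+(b-1)\sum_{i>j}Z_{ij}2^{j-i}\le1+(b-1)(1-\chi)\le1+\rho.\qedhere
\]
\end{proof}

Organizations will be rewarded for mass which enters the amplifier from outside. They should gain nothing by starting inside it. To this end, we couple two copies:
\[
A=(1-3\rho)\begin{pmatrix}A_0&0\\\rho A_0&A_0\end{pmatrix},\qquad
w=\begin{pmatrix}w_0\\0\end{pmatrix},\qquad
g=\begin{pmatrix}t\rho\,w_0\\-w_0\end{pmatrix}.
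\]
The size of $A$ is some $d\le4^D$, and its column sums are at most $(1-3\rho)(1+\rho)^2\le1$. Up to the factor $1-3\rho$, it is the Kronecker product of $A_0$ with a $2\times2$ matrix whose singular values lie in $[1-\rho,1+\rho]$. So the singular values of $A$ lie in $[1-5\rho,b-2\rho]$. Clearly, $\|w\|_2=1$ and $\|g\|_2\le2$. From
\[
A^i=(1-3\rho)^i\begin{pmatrix}A_0^i&0\\i\rho A_0^i&A_0^i\end{pmatrix}
\]
we read off
\begin{equation}\label{eq:signs}
(A^t)^Tg\le0,\qquad\la g,A^iw\ra=(t-i)\rho(1-3\rho)^i\la w_0,A_0^iw_0\ra.
\end{equation}

\subsection{Hard networks}

Let $s\ge d$ and $n\ge4s/\rho^2$. We divide the nodes into $s$ sources, $d$ amplifier nodes, and $n-s-d\ge2s/\rho^2$ sinks. We write $x_S$ and $x_A$ for the first two parts of $x\in\R^n$, and we extend $g$ by zeros to $\R^n$. Let $q$ be the uniform distribution on the sinks. For $r\in[0,\rho/\sqrt s]^s$ define
\[
B_r=\begin{pmatrix}\alpha I&0\\wr^T&A\end{pmatrix},\qquad
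M_r=\begin{pmatrix}B_r&0\\q\,(e-B_r^Te)^T&I\end{pmatrix}.
\]
Thus, $r^{(j)}$ is the strength of the link from source $j$ to the amplifier, and all remaining mass is spread over the sinks.

\begin{lem}\label{lem:network}
The matrices $M_r$ have the following properties.
\begin{itemize}
\item[(a)] $M_r$ is column stochastic, satisfies Assumption \ref{ass:M}, and $\|M_r-I\|_2\le2(b-a)$.
\item[(b)] For every $x$, the trajectory $(M_r^lx)_{l\ge0}$ depends on $r$ only through $\la r,x_S\ra$.
\item[(c)] There is a number $\Gamma\in[\rho b^{t-1}/4,\,2tb^t]$, independent of $r$, such that
\[
\la g,M_r^tx\ra\le\Gamma\la r,x_S\ra\quad\text{for all }x\in\Delta_n.
\]
If $x\in\Delta_n$ is supported on the sources, then equality holds, and
\[
\|M_r^tx\|_2^2\le2a^{2t}\|x\|_2^2+2b^{2t}/s.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) A source column of $B_r$ has sum at most $\alpha+\rho\sqrt{d/s}\le a+3\rho\le1$. Hence $0\le e-B_r^Te\le e$, and $M_r$ is column stochastic. It differs from $\operatorname{diag}(\alpha I,A,I)$ by two matrices of rank at most one. Their norms are at most $\|r\|_2\le\rho$ and $\sqrt{(s+d)/(n-s-d)}\le\rho$. Since $7\rho\le1-a$ and $2\rho\le b-1$, the singular values of the block diagonal matrix lie in $[a+2\rho,b-2\rho]$. Those of $M_r$ therefore lie in $[a,b]$. The bound on $\|M_r-I\|_2$ follows from $1-\alpha+2\rho=1-a$ and
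\[
\|A-I\|_2+2\rho\le b-1+\rho b+5\rho\le2(b-1).
\]

(b) The source part and the amplifier part of $M_r^lx$ are
\begin{equation}\label{eq:trajectory}
\alpha^lx_S\qquad\text{and}\qquad A^lx_A+\la r,x_S\ra\zeta_l,\quad\text{where }\zeta_l=\sum_{i=0}^{l-1}\alpha^{l-1-i}A^iw.
\end{equation}
The sink part differs from that of $x$ by a multiple of $q$, which is determined by conservation of mass.

(c) Put $\Gamma=\la g,\zeta_t\ra$. We have $\|\zeta_t\|_2\le tb^t$, so $\Gamma\le2tb^t$. By \eqref{eq:signs}, all terms of $\Gamma$ are nonnegative. The term with $i=t-1$ is at least $\rho b^{t-1}/4$, by Lemma \ref{lem:amplifier}(b) and $(1-3\rho)^{t-1}\ge1/2$. The statements on $\la g,M_r^tx\ra$ follow from \eqref{eq:signs} and \eqref{eq:trajectory}. Finally, for $x\in\Delta_n$ supported on the sources,
\[
\|M_r^tx\|_2^2\le\alpha^{2t}\|x\|_2^2+\frac{\rho^2t^2b^{2t}}s+\|q\|_2^2\le2a^{2t}\|x\|_2^2+\frac{2b^{2t}}s.\qedhere
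\]
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:lower}
Let $0<a<1<b$, $H\ge\tau+N+2$ and $\beta\ge2N/\tau$. There are constants $c,C>0$, depending only on $a,b,N,\tau$, such that the following holds whenever
\begin{equation}\label{eq:range}
\exp(Ct^2)\le m\le\frac n{Ct^2}.
\end{equation}
For every method with $m$ experiments there is an instance satisfying Assumptions \ref{ass:M}--\ref{ass:org} on which, with probability at least $3/4$,
\begin{equation}\label{eq:lower}
\|\hat X-X^*\|_\F^2\ge\frac c{t^2}\cdot\frac{b^t}{a^{2t}\sqrt m}.
\end{equation}
The instance has logit agents, identical quadratic payoffs, and $\|M-I\|_2\le2(b-a)$. The statement remains true if every experiment reveals the whole trajectory $(M^lx)_{l\ge0}$.
\end{thm}

\begin{proof}
{\it Step 1: parameters.} Put
\[
c_1=\frac\tau{256(\tau+N)},\quad s=\left\lceil\frac{2^{32}}{c_1^2}\right\rceil m,\quad\gamma=\frac\rho{20\sqrt s},\quad\delta=\gamma\Gamma,\quad h=\frac{(\tau+N)a^{2t}}\delta.
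\]
The number $\Gamma=\la g,\zeta_t\ra$ does not depend on $s$ or $n$, and its bounds give
\begin{equation}\label{eq:delta}
\frac{\rho^2b^{t-1}}{80\sqrt s}\le\delta\le\frac{b^t}{\sqrt s}.
\end{equation}
For large $C$, the second inequality in \eqref{eq:range} ensures $n\ge4s/\rho^2$. The first one ensures
\begin{equation}\label{eq:large}
s\ge d,\qquad\frac{(\tau+N)b^{2t}}s\le2\delta,\qquad32\le h\le2^{-10}c_1s.
\end{equation}
Indeed, $d\le4^D$ with $D=O(t^2)$, and by \eqref{eq:delta} the other inequalities hold once $s$ exceeds a bound of the form $\exp(O(t))$.

{\it Step 2: a random instance.} Draw $z$ as in \eqref{eq:z}, with $\theta=16$ and $p=h/s$. Let $M=M_r$ with $r=\gamma(2e+z)$. Then
\begin{equation}\label{eq:r}
0\le r^{(j)}\le4\gamma\quad\text{for }j\notin J,\qquad16\gamma\le r^{(j)}\le20\gamma\quad\text{for }j\in J,
\end{equation}
so Lemma \ref{lem:network} applies. All agents are logit with parameter $\beta$ and aspired state $e_n$. All organizations have
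\[
f_k(y)=f(y)=\frac\tau2\|y\|_2^2-\la g,y\ra+\frac NKy^{(n)}.
\]
These data do not depend on $r$, and they satisfy Assumptions \ref{ass:agents} and \ref{ass:org}.

The potential is invariant under permutations of the organizations, and its minimizer is unique. Hence $p_i^*=e/K$ and $x_k^*=x^*$ for all $i$ and $k$, where $x^*$ minimizes $\varphi(M^tx)$ over $\Delta_n$ with
\[
\varphi(y)=f(y)+\frac NK\big(\|e_n-y\|_2-1\big).
\]
Since $1-y^{(n)}\le\|e_n-y\|_2\le1-y^{(n)}+\frac12\|y\|_2^2$, we have
\begin{equation}\label{eq:phi}
\frac\tau2\|y\|_2^2\le\varphi(y)+\la g,y\ra\le\frac{\tau+N}2\|y\|_2^2.
\end{equation}

{\it Step 3: the equilibrium is spread over $J$.} By Chebyshev's inequality, the event
\begin{equation}\label{eq:event1}
h/2\le|J|\le2h
\end{equation}
fails with probability at most $4/h\le1/8$. Suppose that it occurs, and let $\bar x=e_J/|J|\in\Delta_n$. By Lemma \ref{lem:network}(c) and \eqref{eq:large}--\eqref{eq:phi},
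\[
\varphi(M^t\bar x)\le(\tau+N)\left(\frac{a^{2t}}{|J|}+\frac{b^{2t}}s\right)-16\delta\le-12\delta.
\]
Lemma \ref{lem:network}, \eqref{eq:r} and \eqref{eq:phi} also give
\[
\varphi(M^tx^*)\ge\frac\tau2a^{2t}\|x^*\|_2^2-\delta\big(4+16\la e_J,x^*\ra\big).
\]
As $x^*$ is optimal, it follows that $\frac\tau2a^{2t}\|x^*\|_2^2\le\delta(16\la e_J,x^*\ra-8)$. Therefore,
\begin{equation}\label{eq:spread}
\la e_J,x^*\ra\ge\frac12,\qquad\|x^*\|_2^2\le\frac{16\delta}{\tau a^{2t}}=\frac1{16c_1h}.
\end{equation}

{\it Step 4: the method misses $J$.} Let $\hat x$ be the first column of $\hat X$, and let $\hat J$ be the set of sources $j$ with $\hat x^{(j)}\ge1/(16h)$. Then $|\hat J|\le16h$. By Lemma \ref{lem:network}(b), every experiment can be simulated from one linear measurement of $z$, even if the trajectory is revealed. Proposition \ref{prop:sensing}, the choice of $s$, and \eqref{eq:large} yield
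\[
\E|\hat J\cap J|\le h\left(\frac{64h}s+2^{12}\sqrt{\frac ms}\right)\le\frac{c_1h}8.
\]
By Markov's inequality, with probability at least $3/4$ we have both \eqref{eq:event1} and $|\hat J\cap J|\le c_1h$. In this case \eqref{eq:spread} and the Cauchy--Schwarz inequality give $\la e_{\hat J\cap J},x^*\ra\le1/4$. Hence,
\[
\la e_{J\setminus\hat J},x^*\ra\ge\frac14,\qquad\text{whereas}\qquad\la e_{J\setminus\hat J},\hat x\ra\le\frac{|J|}{16h}\le\frac18.
\]
Using the Cauchy--Schwarz inequality once more, we conclude that
\[
\|\hat X-X^*\|_\F^2\ge\|\hat x-x^*\|_2^2\ge\frac1{64|J|}\ge\frac1{128h}=\frac\delta{128(\tau+N)a^{2t}}.
\]
By \eqref{eq:delta} and the definitions of $\rho$ and $s$, this implies \eqref{eq:lower}. The probability was taken over $r$ and the seed. So there is a fixed $r$ for which \eqref{eq:lower} holds with probability at least $3/4$ over the seed.
\end{proof}

\begin{remark}\label{rem:delta}
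In the instances above, the matrix $P^*$ is known in advance. By \eqref{eq:growth}, inequality \eqref{eq:lower} implies
\[
\Phi(\hat X,P^*)-\min_{X\in\Delta_n^K}\Phi(X,P^*)\ge\frac{c\,b^t}{t^2\sqrt m}.
\]
A $\delta_2$-inexact solution in the sense of \cite{MS} has an objective gap of at most $\delta_2$. In the range \eqref{eq:range}, a single step of the organizations with $\delta_2<c\,b^t/(t^2\sqrt m)$ therefore cannot be guaranteed with $m$ experiments.
\end{remark}

\section{Convergence Analysis}

We show that Theorem \ref{thm:lower} is nearly attained. Each organization keeps a weight for every node. It examines the nodes of large weight individually and treats all the others as one pool. Let $2K+2\le m\le n$, and put
\[
T=\left\lfloor\frac m{2K+2}\right\rfloor<n,\qquad G=(H+N)b^t,\qquad\Lambda=2+\ln\frac nT,\qquad\nu=\frac1G\sqrt{\frac{2\Lambda}T}.
\]

\begin{tcolorbox}
Initialize the weights $\mu_k=e/n$, $k=1,\ldots,K$. For $\ell=1,\ldots,T$:
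\begin{enumerate}
\item For each $k$, let $V_k=\{j:\mu_k^{(j)}<1/T\}$, and let $\bar\mu_k\in\Delta_n$ be the normalized restriction of $\mu_k$ to $V_k$. Observe $M^t\bar\mu_k$ and all columns $M^te_j$, $j\notin V_k$, which are not yet known.
\item Let $Q_k$ be the convex hull of $\bar\mu_k$ and the $e_j$, $j\notin V_k$. Compute a restricted minimizer $(X_\ell,P_\ell)$ and subgradients $g_k$ as in Lemma \ref{lem:potential}.
\item Draw $\varepsilon\in\{-1,1\}^n$ uniformly, obtain $M^t\varepsilon$, and put $\hat g_k=\la g_k,M^t\varepsilon\ra\,\varepsilon$. For all $k$ and $j\in V_k$, multiply $\mu_k^{(j)}$ by
\[
\exp\left(\nu\la\hat g_k,\bar\mu_k-e_j\ra-\frac{\nu^2}2\|\hat g_k\|_\infty^2\right).
\]
\end{enumerate}
Return as $(\hat X,\hat P)$ a pair $(X_\ell,P_\ell)$ with the smallest potential.
\end{tcolorbox}

Step 2 is the problem of \cite{MS} with smaller feasible sets. Neither this step nor the final comparison needs an experiment, since $M^t$ is known on each $Q_k$. In Step 3, the vector $M^t\varepsilon$ is obtained from the normalized positive and negative parts of $\varepsilon$. We add the index $\ell$ to denote the quantities of round $\ell$.

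\begin{lem}\label{lem:weights}
The algorithm is well defined and uses at most $m$ experiments. For all $k$ and $j$ we have
\begin{equation}\label{eq:regret}
\sum_{\ell:\,j\in V_{k,\ell}}\la\hat g_{k,\ell},\bar\mu_{k,\ell}-e_j\ra\le\frac\Lambda\nu+\frac\nu2\sum_{\ell=1}^T\|\hat g_{k,\ell}\|_\infty^2.
\end{equation}
\end{lem}

\begin{proof}
Hoeffding's lemma \cite{Hoeffding} states that a centered random variable $Y$ with values in an interval of length $2L$ satisfies $\E\exp(\nu Y)\le\exp(\nu^2L^2/2)$. Apply it to $Y=\la\hat g_k,\bar\mu_k-e_j\ra$, where $j$ is drawn from $\bar\mu_k$, with $L=\|\hat g_k\|_\infty$. It shows that Step 3 does not increase the total weight $\la e,\mu_k\ra$. Hence at most $T<n$ nodes lie outside $V_k$, and $\bar\mu_k$ is well defined. The weights of these nodes are frozen, so they never return to $V_k$. Altogether, at most $KT$ columns are observed. Each round needs at most $K+2$ further experiments, which gives a total of at most $(2K+2)T\le m$.

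The rounds with $j\in V_{k,\ell}$ form an initial segment $1,\ldots,\ell'$. The weight of $j$ starts at $1/n$ and is below $1/T$ at the beginning of round $\ell'$. Taking logarithms, we get
\[
\sum_{\ell<\ell'}\la\hat g_{k,\ell},\bar\mu_{k,\ell}-e_j\ra\le\frac1\nu\ln\frac nT+\frac\nu2\sum_{\ell<\ell'}\|\hat g_{k,\ell}\|_\infty^2.
\]
The term of round $\ell'$ is at most $2\|\hat g_{k,\ell'}\|_\infty\le\frac2\nu+\frac\nu2\|\hat g_{k,\ell'}\|_\infty^2$. Adding it gives \eqref{eq:regret}.
\end{proof}

\begin{thm}\label{thm:upper}
Let Assumptions \ref{ass:M}--\ref{ass:org} hold and $2K+2\le m\le n$. Then the algorithm satisfies
\[
\frac\tau4a^{2t}\,\E\|\hat X-X^*\|_\F^2\le\E\,\Phi(\hat X,\hat P)-\Phi^*\le KG\sqrt{\frac{2\Lambda}T}\le C\,b^t\sqrt{\frac{\ln(2n/m)}m}.
\]
\end{thm}

\begin{proof}
The first inequality is \eqref{eq:growth}, and the last one follows from $T\ge m/(4K+4)$. For the middle one, we apply \eqref{eq:support} with $(X',P')=(X^*,P^*)$:
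\[
\Phi(X_\ell,P_\ell)-\Phi^*\le\sum_{k=1}^K\sum_{j=1}^nx_k^{*(j)}\la g_{k,\ell},M^t(x_{k,\ell}-e_j)\ra.
\]
By \eqref{eq:VI}, the terms with $j\notin V_{k,\ell}$ are nonpositive, and the other terms do not decrease if $x_{k,\ell}$ is replaced by $\bar\mu_{k,\ell}$. Thus,
\begin{equation}\label{eq:gap}
\Phi(X_\ell,P_\ell)-\Phi^*\le\sum_{k=1}^K\sum_{j\in V_{k,\ell}}x_k^{*(j)}\big\la(M^t)^Tg_{k,\ell},\bar\mu_{k,\ell}-e_j\big\ra.
\end{equation}
The signs of round $\ell$ are drawn after $V_{k,\ell}$, $\bar\mu_{k,\ell}$ and $g_{k,\ell}$ have been fixed. Conditionally on everything before this draw,
\[
\E\,\hat g_{k,\ell}=(M^t)^Tg_{k,\ell},\qquad\E\|\hat g_{k,\ell}\|_\infty^2=\|(M^t)^Tg_{k,\ell}\|_2^2\le G^2.
\]
In expectation, we may therefore replace $(M^t)^Tg_{k,\ell}$ by $\hat g_{k,\ell}$ in \eqref{eq:gap}. Summing over $\ell$ and using \eqref{eq:regret} and $x_k^*\in\Delta_n$, we obtain
\[
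\sum_{\ell=1}^T\big(\E\,\Phi(X_\ell,P_\ell)-\Phi^*\big)\le K\left(\frac\Lambda\nu+\frac{\nu TG^2}2\right)=KG\sqrt{2\Lambda T}.
\]
The smallest of the $T$ potentials is at most their average.
\end{proof}

Let us combine both theorems. Denote by $R(t,m,n)$ the infimum, over all methods with $m$ experiments, of the supremum of $\E\|\hat X-X^*\|_\F^2$ over all instances satisfying Assumptions \ref{ass:M}--\ref{ass:org}.

\begin{cor}\label{cor:minimax}
Let $0<a<1<b$, $H\ge\tau+N+2$ and $\beta\ge2N/\tau$. In the range \eqref{eq:range} we have
\[
\frac c{t^2}\le R(t,m,n)\cdot\frac{a^{2t}\sqrt m}{b^t}\le C\sqrt{\ln\frac{2n}m}.
\]
Suppose, moreover, that $R(t,m,n)\le C_0(t\ln n)^{C_0}\varkappa^tm^{-\omega}$ throughout this range, for some positive numbers $C_0,\varkappa,\omega$. Then $\omega\le1/2$, and if $\omega=1/2$, then $\varkappa\ge b/a^2$.
\end{cor}

\begin{proof}
The two inequalities follow from Theorems \ref{thm:lower} and \ref{thm:upper}. Let $C$ be the constant in \eqref{eq:range}, and take $n=\lceil Ct^2m\rceil$. Fixing $t$ and letting $m\to\infty$ gives $\omega\le1/2$. If $\omega=1/2$, take $m=\lceil\exp(Ct^2)\rceil$, so that $\ln n=O(t^2)$. Then $(b/a^2)^t$ is at most $\varkappa^t$ times a polynomial in $t$. Letting $t\to\infty$ gives $\varkappa\ge b/a^2$.
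\end{proof}

We close by discussing what these bounds mean for the three parts of the model.
\begin{itemize}
\item[] {\bf Interaction network.} The two extreme singular values play different roles. The largest one magnifies links which are too weak to be located, and it causes a potential gap of about $b^t/\sqrt m$. The smallest one converts this gap into an error in the starting distributions. Closeness to the identity affects the constants, but not the exponent of $m$. If $a$ and $b$ are close enough to one for a given $t$, the hard networks satisfy $\|M^t-I\|_2\le1/2$. Then the iteration $x\mapsto x+y-M^tx$ solves any system $M^tx=y$ at a linear rate by forward products alone. Constrained minimization on the same networks still obeys \eqref{eq:lower}.
\item[] {\bf Agents.} Imperfect behavior, that is a large $\beta$, makes $\lambda$ in \eqref{eq:MS} as small as desired. The constants in Theorem \ref{thm:lower} do not depend on $\beta$. Hence, it cannot remove the error caused by incomplete knowledge of the network.
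\item[] {\bf Organizations.} Fix $t$, and let $m$ be a sufficiently small fixed fraction of $n$. By Corollary \ref{cor:minimax}, the optimal root mean squared error has the exact order $n^{-1/4}$ as $n\to\infty$. A much smaller error requires a constant fraction of the $n$ experiments which reveal $M^t$ completely. What the organizations lack is the ability to trace information back to its origin. In the hard family, the single product of $M_r^T$ with $w$, extended by zeros, would reveal $r$.
\end{itemize}

We do not know whether the factors $t^2$ and $\sqrt{\ln(2n/m)}$ are necessary. The lower bound does not cover $m<\exp(Ct^2)$ or the boundary case $b=1$, and it concerns the starting distributions and the potential, not the choice probabilities.

\begin{thebibliography}{99}

\bibitem{ACD} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport, \emph{On the fundamental limits of adaptive sensing}, IEEE Transactions on Information Theory \textbf{59} (2013), 472--481.

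\bibitem{Chistikov} D.~Chistikov, L.~Estrada, M.~Paterson, and P.~Turrini, \emph{Learning a social network by influencing opinions}, Proceedings of AAMAS, 2024.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842 (2026).

\bibitem{Duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono, \emph{Optimal rates for zero-order convex optimization: the power of two function evaluations}, IEEE Transactions on Information Theory \textbf{61} (2015), 2788--2806.

\bibitem{Freund} Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth, \emph{Using and combining predictors that specialize}, Proceedings of STOC, 1997.

\bibitem{Hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, Journal of the American Statistical Association \textbf{58} (1963), 13--30.

\bibitem{Hohenbalken} B.~von Hohenbalken, \emph{Simplicial decomposition in nonlinear programming algorithms}, Mathematical Programming \textbf{13} (1977), 49--68.

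\bibitem{LST} D.~A. Lorenz, F.~Schneppe, and L.~Tondji, \emph{Linearly convergent adjoint free solution of least squares problems by random descent}, arXiv:2306.01946 (2023).

\bibitem{prox} D.~M\"uller, Yu.~Nesterov, and V.~Shikhman, \emph{Discrete choice prox-functions on the simplex}, Mathematics of Operations Research \textbf{47} (2022), 485--507.

\bibitem{MS} D.~M\"uller and V.~Shikhman, \emph{Network manipulation algorithm based on inexact alternating minimization}, arXiv:2107.03754 (July 2021).

\bibitem{Nesterov} Yu.~Nesterov, \emph{Soft clustering by convex electoral model}, Soft Computing \textbf{24} (2020), 17609--17620.

\bibitem{PW} E.~Price and D.~P. Woodruff, \emph{Lower bounds for adaptive sparse recovery}, Proceedings of SODA, 2013, arXiv:1205.3518.

\bibitem{Wilder} B.~Wilder, N.~Immorlica, E.~Rice, and M.~Tambe, \emph{Maximizing influence in an unknown social network}, Proceedings of AAAI, 2018.

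\bibitem{Zhang} H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin, \emph{Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization}, arXiv:2607.16558 (2026).

\end{thebibliography}

\end{document}
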